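# On the Distance of Deep Recurrent Networks from Separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Start-End separation rank was proposed by Levine, Sharir, Ziv and Shashua as a surrogate for the $L^2$ distance of a recurrent network from modeling no dependency between the two halves of its input. For almost all weights, this rank is bounded in a shallow Recurrent Arithmetic Circuit and grows with the sequence length $T$ at depth two. We study the distance itself, and find that it can order the networks in the opposite way. Almost every shallow network stays at a constant relative distance from the separable functions. Over a finite alphabet, almost every network of depth $L\ge2$ whose first layer has a dominant cycle is at distance $\exp(-\Theta(T^{L-1}))$. For a set of lengths of upper density close to one, it is also approximated by a shallow network whose width does not depend on $T$. We prove the collapse without the cycle hypothesis for Gaussian inputs with exponential features at every depth $L\ge3$, and for Gaussian weights over a finite alphabet when $L\ge T$.

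## 1 Introduction

Levine, Sharir, Ziv and Shashua [1] quantify the long-term memory of a recurrent network by its *Start-End separation rank*. This is the least number of products $g(\text{Start})\,g'(\text{End})$ that sum to the network's output. They prove that for almost all weights, adding a second layer to a Recurrent Arithmetic Circuit (RAC) raises this rank combinatorially.

The interpretation of the rank as a measure of dependency rests on its relation to the $L^2$ distance from separable functions [2]. That relation is one-sided, since a matrix of high rank may be very close to a matrix of rank one. We therefore ask: *how far from separable is the function that a typical deep RAC computes?*

To our knowledge, later work leaves this open. Logarithmic entanglement for deep RACs is derived in [3] from the rank bound of [1], and concerns the maximum over weights. The strict depth hierarchy of [4] is based on polynomial degree, and concerns exact representation. The entanglement bound of [5] grows with the number of nonlinear operations, which here is at least $T$. Entanglement of random normalized recurrent networks is studied numerically in [6].

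We show that depth can drive the distance to zero, and that each added layer makes it vanish faster. A deep RAC uses each early input about $T^{L-1}$ times. This repetition produces the high rank found in [1]. It also acts as an inverse temperature, which concentrates almost all of the $L^2$ mass on a single Start sequence. The picture is that of zero-temperature limits in ergodic optimization [7], and we identify the surviving sequence using the dominant products of Guglielmi and Protasov [8].

Section 2 recalls the model, and Section 3 defines the distance and dominant cycles. Section 4 presents the results and the case that remains open. Full proofs are in the appendices.

## 2 Recurrent Arithmetic Circuits

Inputs $x^1,\dots,x^T\in\mathcal X$ are encoded by a map $f:\mathcal X\to\mathbb R^M$ with linearly independent, square-integrable components. An RAC of depth $L$ with $R$ channels computes

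$$h^{t,l}=\big(W^{\mathrm H,l}h^{t-1,l}\big)\odot\big(W^{\mathrm I,l}h^{t,l-1}\big),\qquad h^{t,0}=f(x^t),\qquad y_T=\langle o,h^{T,L}\rangle. \tag{1}$$

Its real parameters are the weight matrices, the initial states $h^{0,l}$, and the output row $o$. "Almost all" refers to Lebesgue measure on the parameters. Throughout, $R,M\ge2$, and $T=2n$ whenever the input is split into halves.

By induction, $y_T$ is homogeneous in $f(x^t)$ of degree

$$d_t=\binom{T-t+L-1}{L-1}. \tag{2}$$

Our main setting is a *finite alphabet*, meaning $\mathcal X=[M]$ with the uniform measure. The encoding can then be absorbed into $W^{\mathrm I,1}$, so that $f(a)=e_a$. After reading a word $u=u_1\cdots u_t$, the first layer is in the state $A_uh^{0,1}$, where

$$A_a=\operatorname{diag}(W^{\mathrm I,1}e_a)\,W^{\mathrm H,1},\qquad A_u=A_{u_t}\cdots A_{u_1}.$$

## 3 Measuring the Distance from Separability

### 3.1 The Start-End Distance

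For a nonzero $y\in L^2(\mathcal X^T)$, we follow [2] and set

$$\operatorname{dist}(y)=\min_{g,g'}\frac{\|y-g(x^1,\dots,x^n)\,g'(x^{n+1},\dots,x^T)\|}{\|y\|}.$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the Start-End matricization of $y$. The separation rank counts the nonzero ones, whereas

$$\operatorname{dist}(y)^2=1-\sigma_1^2\Big/\sum\nolimits_i\sigma_i^2 .$$

The entanglement entropy of $y$ is the entropy of the distribution proportional to $(\sigma_i^2)$.

### 3.2 Dominant Cycles

Let $\pi$ be a nonempty word that is not a power of a shorter word. Call a word *defective* if it does not occur as a block of consecutive letters in $\pi^\infty=\pi\pi\cdots$.

**Definition.** The first layer has the *dominant cycle* $\pi$ if, after dividing all $A_a$ by a common positive constant:

- **(D1)** The products $A_u$ are bounded.
- **(D2)** $A_\pi$ has spectral radius $1$. Its eigenvalues of modulus $1$ consist of one simple real eigenvalue or one simple conjugate pair.
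- **(D3)** For some $q<1$, every defective $u$ has spectral radius $\rho(A_u)\le q$.

This is a form of the dominance condition of [8], which underlies exact algorithms for the joint spectral radius. These algorithms are reported to succeed on most matrix families [9], and conditions of this kind are believed to be generic [10]. We use only the following elementary examples.

**Claim 1.** *The first layer has a dominant cycle in each of these cases:*

1. *For almost all weights with $W^{\mathrm H,1}$ diagonal, and on an open neighborhood of each in the full parameter space.*
2. *For almost all weights, once one column of $W^{\mathrm I,1}$ is multiplied by a large enough constant.*
3. *When $W^{\mathrm H,1}$ has positive entries and $W^{\mathrm I,1}=\mathbf 1\mathbf 1^\top+\epsilon Z$, for almost every $Z$ and all small $\epsilon>0$.*

*Proof.* It suffices to find a letter $a$ satisfying (D2) and an operator norm with $\|A_a\|=1>\|A_b\|$ for all $b\ne a$. We then take $\pi=a$.

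In case 1, choose the letter holding the unique diagonal entry of largest modulus, and use the Euclidean norm. For nearby weights, first split off the leading eigenvector of $A_a$ by a change of basis close to the identity. In case 2, choose the amplified letter and a norm adapted to its matrix.

In case 3, normalize the Perron eigenvalue to $1$, and let $\xi,v$ be left and right Perron vectors with $\langle\xi,v\rangle=1$. The numbers $g_b=\sum_r\xi_rZ_{rb}v_r$ are distinct for almost every $Z$. Let $g_a$ be the largest. In a basis depending smoothly on $\epsilon$, the matrix $A_a$ is the direct sum of its leading eigenvalue and a uniform contraction. Each $A_b$ then has corner entry $1+\epsilon g_b+O(\epsilon^2)$ and off-diagonal blocks $O(\epsilon)$. Hence $\|A_b\|=1+\epsilon g_b+O(\epsilon^2)$. ∎

## 4 Depth-Induced Collapse of Start-End Dependencies

### 4.1 Separating Between Shallow and Deep Networks

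**Theorem 1.** *Fix $R,M,L$, and let $T\to\infty$ with the parameters held fixed.*

1. *If $L=1$, then for every encoding and almost all parameters, $\operatorname{dist}(y_T)$ converges to a positive limit.*

*If $L\ge2$ and the alphabet is finite, then the following hold for almost all parameters whose first layer has a dominant cycle.*

2. *There are $c,C>0$ such that for all large even $T$,*
$$\exp(-CT^{L-1})\le\operatorname{dist}(y_T)\le\exp(-cT^{L-1}).$$
3. *For every $\varepsilon>0$ there is an $R'$ such that, for a set of lengths $T$ of upper density at least $1-\varepsilon$, some shallow RAC with $R'$ channels approximates $y_T$ to relative $L^2$ error $\varepsilon$.*

*Items 2 and 3 also hold for almost all parameters with $W^{\mathrm H,1}$ diagonal.*

For $L=2$, the theorem of [1] gives almost all of these networks separation rank at least $\binom{\min\{M,R\}+n-1}{n}$. This includes the diagonal family, because the witness in [1] has identity hidden matrices. Thus the shallow width needed for exact representation grows with $T$, while the width in item 3 stays bounded. Item 2 also shows that the entanglement entropy tends to zero, since there are at most $M^n$ singular values.

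For $L\ge3$, item 2 does not depend on the measure being uniform. Any distribution that gives each sequence probability $e^{-O(T)}$ changes the distance by a factor of at most $e^{O(T)}$.

*Proof sketch of Theorem 1.* Item 1 follows from Perron–Frobenius theory. For item 2, we find an eventually periodic input $\omega$ that maximizes the long-run size of the first hidden state. Leaving $\omega$ loses a constant factor, which is never recovered. If this happens $k$ steps before the end, the upper layers raise the loss to a power of order $k^{L-1}$.

The second layer contributes on the same scale, so we must show that it cannot compensate. It attains its maximal growth rate along $\omega$, and every competitor either follows the same cycle almost everywhere or decays. The lower bound comes from one $2\times2$ minor. For item 3, a covering argument finds lengths at which only boundedly many final letters remain free. See Appendix A.

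### 4.2 Collapse Without a Dominant Cycle

The next two results assume nothing about products of the first-layer matrices. The first concerns continuous inputs, and includes polynomial features of a log-normal scalar.

**Theorem 2.** *Let the inputs be independent standard Gaussian vectors, and let $f_j(x)=e^{\langle\mu_j,x\rangle}$, where the $\mu_j$ are distinct and $\mu_1$ is strictly the longest. For every $L\ge3$ and almost all parameters, there is $c>0$ such that $\operatorname{dist}(y_T)\le\exp(-cT^{L-1})$ for all large even $T$.*

For this encoding, almost every shallow network stays away from the separable functions, and almost every network of depth at least three converges to them.

The second result applies to every network once its input gains are randomized.

**Theorem 3.** *Take any RAC over a finite alphabet with $y_T\ne0$. Let $d=\binom{n+L-1}{n}$ and $\tau>0$. The variables $\gamma$ below are independent, with densities bounded by $\kappa$.*

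1. *Let $L\ge T$, and multiply column $a$ of $W^{\mathrm I,1}$ by $e^{\gamma_a}$. With probability at least $1-2^{n+2}M\kappa\tau/d$, we have $\operatorname{dist}(y_T)\le M^ne^{-\tau}$.*
2. *Let $L$ be arbitrary, and at time $t$ multiply column $a$ by $e^{\gamma_{t,a}}$. With probability at least $1-2nM\kappa\tau/d$, we have $\operatorname{dist}(y_T)\le\sqrt{nM}\,e^{-\tau}$.*

Item 1 covers i.i.d. centered Gaussian weights. The norm of a Gaussian column is independent of its direction, and its logarithm has density at most $\sqrt R$. For $L\ge T$ we have $d\ge2\cdot3^{n-1}$, so $\tau=(5/4)^n$ gives a doubly exponentially small distance with probability at least $1-6M\sqrt R\,(5/6)^n$. Item 2 shows that at any fixed $L\ge3$, arbitrarily small position-dependent gains collapse every network as $T\to\infty$.

One case is not settled here: a finite alphabet, fixed depth and shared weights, with no dominant cycle. We do not claim that this case has measure zero. Indeed, some open sets of matrix pairs have two competing optimal cycles [11]. We expect a weaker conclusion to persist.

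**Conjecture 1.** *Over a finite alphabet, at every fixed depth and for almost all parameters, the entanglement entropy of $y_T$ is $o(\log T)$.*

## 5 Discussion

In the regimes above, the generic separation rank of a deep RAC is carried by vanishingly small singular values. The rank remains a valid obstruction to exact representation, but it does not measure distance from separability.

Our results concern the unnormalized output in $L^2$, a norm that is dominated by rare inputs. They do not bound classification accuracy on typical inputs, and they do not apply to networks that normalize their states. Special weights also escape the collapse. For example, a deep RAC with one constant channel can copy a shallow one. An explanation of the benefit of depth in terms of $L^2$ dependency must therefore use some such structure beyond genericity.

## Appendix A. Deferred Proof of Theorem 1

Constants $c,C>0$ may depend on the parameters and may change between lines. They never depend on time indices. We discard null sets one layer at a time, using Fubini's theorem, and assume that all $W^{\mathrm H,l}$ are invertible. We repeatedly use the following fact.

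**Claim 2.** *Let $\Psi_1,\Psi_2,\dots$ be nonzero polynomial maps of degree at most two between fixed Euclidean spaces. Write $\|\Psi_t\|$ for the largest modulus of a coefficient. For almost every $\xi$ there is $c>0$ with $\|\Psi_t(\xi)\|\ge ct^{-4}\|\Psi_t\|$ for all $t$.*

*Proof.* Within a fixed ball, the set where $\|\Psi_t(\xi)\|\le\delta\|\Psi_t\|$ has measure $O(\delta^{1/2})$ [13]. Apply the Borel–Cantelli lemma. ∎

### A.1 The Distance of Shallow RACs

A linear change of $W^{\mathrm I,1}$ makes the features orthonormal. The output is multilinear in the features, so it has the same singular values as the matrix $(o^\top A_vA_uh)_{u,v\in[M]^n}$, where $h=h^{0,1}$. Put $\mathcal E(X)=\sum_aA_aXA_a^\top$. The nonzero squared singular values are the nonzero eigenvalues of $\mathcal E^n(hh^\top)\,\mathcal E^{*n}(oo^\top)$.

For almost all weights, the products of some fixed length span all $R\times R$ matrices. This is a polynomial nonvanishing condition, so one example suffices. Take $A_1=W$ and $A_2=DW$, where $W$ is an orthogonal reflection with no zero entry and $D$ is diagonal with distinct entries. The products of length two include $I$, $D$ and $WDW$. The algebra they generate contains all diagonal matrices and $We_1e_1^\top W$, so it is the full algebra.

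This spanning property makes $\mathcal E$ primitive [12]. That is, $\lambda^{-n}\mathcal E^n(X)\to\operatorname{tr}(Y_\infty X)X_\infty$ for some $\lambda>0$ and positive definite $X_\infty,Y_\infty$. The normalized squared singular values therefore converge to the normalized eigenvalues of $X_\infty Y_\infty$. All $R\ge2$ of these are positive. ∎

### A.2 Upper Bound on the Distance of Deep RACs

Rescaling $W^{\mathrm I,1}$ or $h=h^{0,1}$ multiplies $y_T$ by a constant. We may therefore assume that (D1)–(D3) hold as written. Put $\Pi=A_\pi$ and $p=|\pi|$.

Outside a null set, all $A_a$ are invertible, no two rows of $W^{\mathrm I,1}$ are parallel, and no ratio of two eigenvalues of $\Pi$ is a root of unity. Each excluded event is a countable union of algebraic conditions that fail for suitable diagonal weights.

Let $P$ be the spectral projection of $\Pi$ onto the real invariant subspace $E$ of its unimodular eigenvalues. In a suitable Euclidean norm $|\cdot|$ on $E$, the map $\Pi|_E$ is $\pm1$ or an irrational rotation. A *stream* is an infinite word of the form $u\pi^\infty$. Its *value* is

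$$V(u\pi^\infty)=|PA_uh|.$$

This is well defined, because two choices of $u$ differ by trailing copies of $\pi$.

For the second layer, put $B(x)=\operatorname{diag}(W^{\mathrm I,2}x)W^{\mathrm H,2}$. Along an input $w$, write

$$G_{s,t}(w)=B(h^{t,1})\cdots B(h^{s+1,1}),\qquad\text{so that}\qquad h^{t,2}=G_{s,t}\,h^{s,2}.$$

Let $F_m(x)$ be the corresponding product when the first layer starts at $x$ and reads $\pi^m$. It is homogeneous of degree $mp$, and $F_{m+m'}(x)=F_{m'}(\Pi^mx)F_m(x)$. By submultiplicativity, the limit

$$\Lambda=\lim_{m\to\infty}\frac1{mp}\log\max_{x\in E,\,|x|=1}\|F_m(x)\|$$

exists. Appendix A.5 proves the following three facts for almost all parameters.

- **(F1)** There are a stream $\omega$ with $V(\omega)>0$ and a $\theta\in(0,1)$ such that every other stream has value at most $\theta V(\omega)$. We rescale $h$ so that $V(\omega)=1$.
- **(F2)** $\Lambda$ is finite and $\log\|G_{0,t}(\omega)\|=\Lambda t+o(t)$. For each stream $\psi$, there is $C$ with $\sigma_{\min}(G_{0,t}(\psi))\ge e^{-Ct}$.
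- **(F3)** For every $\eta>0$ there is $C_\eta$ such that for all $s<t$,
$$\|G_{s,t}(\omega)\|\le C_\eta e^{(\Lambda+\eta)(t-s)},\qquad \sum_w\|G_{s,t}(w)\|\le C_\eta\big(\theta e^{\Lambda+\eta}\big)^{t-s}.$$
The sum is over words of length $t$ that first differ from $\omega$ at position $s+1$.

We track two quantities along $\omega$. The first is

$$\ell_t=\log\|h^{t,2}(\omega)\|-\Lambda t.$$

By (F2) and Claim 2 applied to $h^{0,2}$, we have $\ell_t=o(t)$. The second is

$$\beta_t=\sum_{l=2}^L\sum_\xi\log^+\frac{\|h^{t,l}(\omega)\|}{|\langle\xi,h^{t,l}(\omega)\rangle|}.$$

Here $\xi$ runs over the rows of $W^{\mathrm I,l+1}$ when $l<L$, and $\xi=o$ when $l=L$. The state $h^{t,l}(\omega)$ does not depend on $\xi$. By Claim 2 and induction on $l$, all these states are nonzero and $\beta_t=O(\log(t+1))$.

Let $w$ first differ from $\omega$ at position $s+1$, and put $k=T-s$. Set $\Delta_l(t)=\log\big(\|h^{t,l}(w)\|/\|h^{t,l}(\omega)\|\big)$, which vanishes for $t\le s$. Taking $\eta=-\frac12\log\theta$ in (F3) gives

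$$\Delta_2(t)\le-c(t-s)+C+\ell_s-\ell_t.$$

For $l\ge3$, the ratio $\|h^{t,l}\|/(\|h^{t-1,l}\|\,\|h^{t,l-1}\|)$ is at most $C$ along every input. Along $\omega$ it is at least $ce^{-\beta_t}$. Hence

$$\Delta_l(t)\le\sum_{s<t'\le t}\big(\Delta_{l-1}(t')+C+\beta_{t'}\big).$$

Finally, $|y_T(w)|\le Ce^{\beta_T+\Delta_L(T)}|y_T(\omega)|$.

Let $Y_k$ be the sum of $|y_T(w)|/|y_T(\omega)|$ over all these $w$. Summing the linear loss $L-2$ times produces $\binom{k+L-2}{L-1}\ge k^{L-1}/(L-1)!$. We obtain

$$\log Y_k\le-ck^{L-1}+Ck^{L-2}\Big(1+\max_{s\le t\le T}(\ell_s-\ell_t)+\frac1k\sum_{s<t\le T}\beta_t\Big)+\beta_T. \tag{3}$$

For $L\ge3$, the number of words, at most $M^k$, is absorbed in the term $Ck^{L-2}$. For $L=2$, inequality (3) follows directly from the sum in (F3).

For $k>n$, the positive terms in (3) are $o(T^{L-1})$, uniformly in $k$. Setting $y_T$ to zero on all inputs whose Start differs from $\omega_1\cdots\omega_n$ gives a separable function. Therefore

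$$\operatorname{dist}(y_T)\le\sum_{k>n}Y_k\le\exp(-cT^{L-1}).\qquad∎$$

### A.3 Lower Bound on the Distance of Deep RACs

By (D1) and induction, $\|h^{t,l}\|\le\exp(Ct^{l-1})$ on every input. Thus $\|y_T\|\le\exp(CT^{L-1})$ in the counting norm. Every $2\times2$ minor of the matricization is at most $\sigma_1\sigma_2\le\operatorname{dist}(y_T)\|y_T\|^2$ in modulus. It therefore suffices to find a minor of modulus at least $\exp(-CT^{L-1})$.

Choose letters $a,a'$ whose columns in $W^{\mathrm I,1}$ are not parallel. Read the first $T-1$ letters of $a\pi^\infty$, and set

$$g^l=W^{\mathrm H,l}h^{T-1,l},\qquad N^0=I,\qquad N^l=\operatorname{diag}(g^l)W^{\mathrm I,l}N^{l-1}.$$

If the last letter is $b$, then $h^{T,l}=N^le_b$. Define $\tilde g^l,\tilde N^l$ in the same way from $a'\pi^\infty$, and consider the quadratic maps

$$\Psi^l(\xi)=(\xi^\top N^l)\wedge(\xi^\top\tilde N^l).$$

The two streams agree after their first letter. So the coordinates of $\Psi^L(o)$ are minors of the matricization.

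We first bound the coordinates of $g^l$ from below. For $l\ge2$, write $h^{t,l}=G^l_th^{0,l}$, where $G^l_t$ is the product of the matrices $\operatorname{diag}(W^{\mathrm I,l}h^{s,l-1})W^{\mathrm H,l}$ over $s\le t$. By Claim 2,

$$\sigma_{\min}(G^{l+1}_t)\ge\prod_{s\le t}cs^{-4}\|h^{s,l}\|.$$

Starting from (F2), induction gives $\sigma_{\min}(G_t^l)\ge\exp(-Ct^{l-1})$. Since $G^l_t$ does not depend on $h^{0,l}$, Claim 2 now gives $|g^l_1|\ge\exp(-CT^{l-1})$ for $l\ge2$. The same holds for $\tilde g^l_1$.

For $r\ne s$, the coefficient of $\xi_r\xi_s$ in $\Psi^1$ is $g^1_r\tilde g^1_s-g^1_s\tilde g^1_r$ times the wedge of rows $r$ and $s$ of $W^{\mathrm I,1}$. That wedge is nonzero. For almost every $h$ the vectors $A_ah$ and $A_{a'}h$ are independent, and the same invertible matrices act on both afterwards. Hence $\|\Psi^1\|\ge c\|g^1\wedge\tilde g^1\|\ge e^{-CT}$.

Now let $\xi$ be the first row of $W^{\mathrm I,l+1}$. The map $\Psi^l$ does not depend on $\xi$, and

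$$\Psi^{l+1}(e_1)=g_1^{l+1}\,\tilde g_1^{l+1}\,\Psi^l(\xi).$$

Applying Claim 2 at each layer, and finally to $o$, yields $\|\Psi^L(o)\|\ge\exp(-CT^{L-1})$. ∎

### A.4 Approximation by Shallow RACs

Fix $\eta>0$ with $2C\eta\le c/2$, for the constants in (3). Given $K$ and $k_0$, call $T$ *good* if

$$\sum_{T-k<t\le T}\beta_t\le Kk\quad(1\le k\le T),\qquad \ell_{T-k}-\ell_T\le\eta k\quad(k_0\le k\le T).$$

We show that good lengths have upper density at least $1-\varepsilon$ for suitable $K,k_0$.

The integral of $\beta_t$ over a bounded set of parameters is bounded uniformly in $t$, as one sees by integrating each summand first in $\xi$. By Fatou's lemma, $\liminf_N\frac1N\sum_{t\le N}\beta_t<\infty$ almost everywhere. Working from right to left, cover the failures of the first condition in $[1,N]$ by disjoint intervals on which the average of $\beta$ exceeds $K$. This shows that there are at most $K^{-1}\sum_{t\le N}\beta_t$ failures. For large $K$, this is at most $\varepsilon N/2$ along a subsequence of $N$.

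Cover the failures of the second condition in the same way, by disjoint intervals of length at least $k_0$ and total length $S$. On the complementary gaps, apply (F3) with an exponent $\eta'$. Then

$$o(N)=\ell_N-\ell_0\le-\eta S+\eta'N+(N/k_0+1)\log^+C_{\eta'}.$$

Taking $\eta'$ small and then $k_0$ large gives $S\le\varepsilon N/2$ for all large $N$.

Let $T$ be good and $k=T-s\ge k_0$. By (F3),

$$\ell_s-\ell_t=(\ell_s-\ell_T)+(\ell_T-\ell_t)\le2\eta k+O(1)\qquad(s\le t\le T).$$

So (3) gives $\log Y_k\le-\frac c2k^{L-1}+O(k^{L-2})$, uniformly over good $T$. Choose $k_1$, independent of $T$, with $\sum_{k>k_1}Y_k\le\varepsilon$. Then $y_T$ is within relative error $\varepsilon$ of its restriction to the words beginning with $\omega_1\cdots\omega_{T-k_1}$.

A weighted automaton of size independent of $T$ computes this restriction. Finitely many states follow the eventually periodic word $\omega$. From each of them, a path may also enter a tree of depth $k_1$ that records the following letters. Only the leaves have nonzero output weights, and these hold the required values of $y_T$.

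An automaton with $m$ states and transition matrices $S_a$ is realized by a shallow RAC with $mM$ channels, through

$$h^t_{(i,a)}=\mathbf 1[x^t=a]\cdot\Big(S_a\sum\nolimits_bh^{t-1}_{(\cdot,b)}\Big)_i.\qquad∎$$

### A.5 Technical Lemmas

**Lemma 1.** *For every $\delta>0$ there is a $K$ such that $\|A_u\|\le\delta$ whenever $u$ is a concatenation of $K$ defective words.*

*Proof.* Let $J$ be the closure of $\{A_u:u\text{ defective}\}$. It is compact, and its elements have spectral radius at most $q$.

Suppose the lemma fails. Then for every $K$ there are defective words $z_1,\dots,z_K$ with $\|A_{z_1\cdots z_K}\|>\delta$. The matrices $X_{ij}=A_{z_{i+1}\cdots z_j}$ lie in $J$, and by (D1) their norms are at least $c\delta$. Partition $J$ into finitely many cells of small diameter. For large $K$, Ramsey's theorem gives $i<j<k$ such that $X_{ij}$, $X_{jk}$ and $X_{ik}=X_{jk}X_{ij}$ lie in one cell. Shrinking the cells produces a nonzero idempotent in $J$. Its spectral radius is $1$, a contradiction. ∎

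We apply this lemma by cutting a word greedily into *pieces*. Each piece is the longest available block of $\pi^\infty$, or a single letter that does not occur in $\pi$. Two consecutive pieces form a defective word. So a word with at least $2K$ pieces has $\|A_u\|\le\delta$. Related decompositions are used in [10].

**Lemma 2.** *Fact (F1) holds for almost all parameters with a dominant cycle, and for almost all parameters with diagonal $W^{\mathrm H,1}$.*

*Proof.* In the diagonal case, $\pi$ is a letter $a$ and $P$ projects onto one coordinate. Every other letter shrinks this coordinate by a fixed factor, so $\omega=a^\infty$ works. The general case takes three steps.

*Every excursion loses a factor.* Let $z$ be a nonempty word that is not a power of $\pi$. Since $\pi$ occurs in $\pi^\infty$ only at offsets divisible by $p$, the word $\pi z\pi$ is defective. Hence $\rho(\Pi^mA_z)\le q$ for all $m\ge2$.

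The limit points of $\Pi^m$ include $P$. If $\dim E=2$, they include $OP$ for every rotation $O$ of $E$. Choose $O$ to take the image under $PA_z$ of a top singular vector of $PA_z|_E$ back to the direction of that vector. In either dimension we obtain

$$\|PA_z|_E\|\le q. \tag{4}$$

*The supremum is isolated.* Let $V^*=\sup V$, which is finite, and is positive when $Ph\ne0$. Take distinct streams $u_i\pi^\infty$ whose values have a positive limit, with each $u_i$ as short as possible. The lengths of the $u_i$ tend to infinity, and by Lemma 1 they have boundedly many pieces. So $u_i=v_i\pi^{m_i}z_i$ with $m_i\to\infty$.

By minimality, $z_i$ is nonempty and is not a power of $\pi$. Since $\Pi^m(I-P)\to0$, inequality (4) gives

$$V(u_i\pi^\infty)\le qV(v_i\pi^\infty)+o(1)\le qV^*+o(1).$$

Hence only finitely many streams have value above $\frac{1+q}2V^*$.

*There are no ties.* It remains to show that distinct streams $u\pi^\infty$ and $u'\pi^\infty$ have distinct values for almost all parameters. Squared values are quadratic forms in $h$, so we need only exclude that the two forms coincide. If they do, then $\Pi$ and $g=A_{u'}A_u^{-1}$ both preserve the nonzero form $|Px|^2$. In particular, they share an eigenvector in their action on complex quadratic forms.

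Sharing an eigenvector is insensitive to scaling, and is a Zariski-closed condition on complex weights with invertible $A_a$. We exhibit weights for which it fails. By [14, Theorem 2.2], a generic pair $D,W\in\mathrm{SL}_R(\mathbb C)$ freely generates a group in which any two noncommuting elements generate a Zariski-dense subgroup. Conjugate so that $D$ is diagonal, and set $A_a=D^aW$.

Suppose that $\Pi$ and $g$ commute. Then both are powers of a positive word $z$ in $D,W$. After possibly exchanging $u$ and $u'$, we have $A_{u'}=z^iA_u$ with $i\ge0$. The left-infinite words $\cdots\Pi\Pi A_u$ and $\cdots\Pi\Pi A_{u'}$ are then equal. Reading off the exponents of $D$ shows that the streams are equal, a contradiction.

So $\Pi$ and $g$ generate a Zariski-dense subgroup. It acts irreducibly on quadratic forms, and has no common eigenvector since $R\ge2$. The real points of a proper subvariety form a null set, and there are only countably many triples $(\pi,u,u')$. ∎

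**Lemma 3.** *Fact (F2) holds for almost all $W^{\mathrm I,2}$, $W^{\mathrm H,2}$ and $h$.*

*Proof.* We use Oseledets' theorem and two further published results.

- For a continuous matrix cocycle over a uniquely ergodic map of a compact metric space, the growth rate of the maximal norm equals the top Lyapunov exponent [15, Theorem A.3].
- Let $X_j$ be bounded invertible matrices, put $X^{(m)}=X_m\cdots X_1$, and suppose that $(X^{(m)\top}X^{(m)})^{1/2m}$ has an invertible limit. If $X'_j$ are invertible and $\|X'_j-X_j\|$ decays exponentially, then the singular values of the two sequences of products have the same exponential growth rates [16, Theorem 4.1]. The smallness hypothesis in [16] is met by restoring finitely many factors, which does not change these rates.

The map $\Pi$ is uniquely ergodic on the unit circle of $E$. If $\dim E=1$, we use a one-point space instead, since then $F_m(x)=\pm F_1(x)^m$.

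The polynomial $\det F_1$ is a product of linear forms. For almost all second-layer matrices, none of them vanishes identically on $E$. So $\log|\det F_1|$ is integrable, and all Lyapunov exponents are finite. For almost every unit $x\in E$, the sequence $X_j=F_1(\Pi^{j-1}x)$ therefore satisfies the hypothesis of the second result. By the first result, its top exponent is $p\Lambda$.

For $x\in\mathbb R^R$, the difference $F_1(\Pi^jx)-F_1(\Pi^jPx)$ decays exponentially. By the second result and homogeneity, for almost every $x$ the products $F_m(x)$ have finite exponents, the largest being $p(\Lambda+\log|Px|)$.

For almost every $h$, this holds at $x=A_uh$ for all words $u$, and every $B(A_uh)$ is invertible. This proves (F2) along $u\pi^\infty$ at the times $|u|+mp$. The intermediate times follow because the factors $B(h^{t,1})$ are bounded. ∎

**Lemma 4.** *Facts (F1) and (F2) imply (F3).*

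*Proof.* Choose $m$ such that $\|F_m(x)\|\le\frac12e^{(\Lambda+\eta/2)mp}$ for all unit $x\in E$. First-layer states are bounded, and $\Pi^j(I-P)\to0$. By homogeneity and uniform continuity, there is a $j\ge1$ with the following property for $\vartheta\in\{1,\theta\}$. If $x$ is a state reached just after reading $\pi^j$, and $|Px|\le\vartheta$, then

$$\|F_m(x)\|\le\big(\vartheta e^{\Lambda+\eta/2}\big)^{mp}. \tag{5}$$

By (F1), we may take $\vartheta=1$ along $\omega$, and $\vartheta=\theta$ once the input has left $\omega$.

Apart from boundedly many letters, any block of $\pi^\infty$ consists of consecutive copies of $\pi^m$, each preceded within the block by $\pi^j$. The first bound in (F3) follows from (5).

For the second bound, cut $w_{s+1}\cdots w_t$ into pieces. By Lemma 1 there is a constant $K$ such that every state after the first $2K$ pieces satisfies $\|B(x)\|\le\theta e^\Lambda/M$. Suppose these initial pieces have total length $r$. By (5), they contribute at most $C(\theta e^{\Lambda+\eta/2})^r$. The sum over all choices of the remaining letters contributes at most $(\theta e^\Lambda)^{t-s-r}$.

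There are at most $(1+M+p(t-s))^{2K}$ choices of the initial pieces. This polynomial factor is absorbed by $Ce^{\eta(t-s)/2}$. ∎

## Appendix B. Deferred Proof of Theorem 2

Regard $y_T$ as a polynomial in the feature vectors. Let $c_0$ be its value when all of them equal $e_1$, and let $h^{t,l}$ be the states on this input. Apply Claim 2 to the rows of the input matrices and to $o$. For almost all parameters and large $T$, it gives $c_0\ne0$ and a number $\Gamma=T^C$ such that

$$\|W^{\mathrm H,l}\|\,\|W^{\mathrm I,l}\|\,\|h^{t-1,l}\|\,\|h^{t,l-1}\|\le\tfrac\Gamma3\|h^{t,l}\|,\qquad\|o\|\,\|h^{T,L}\|\le\tfrac\Gamma2|c_0|.$$

**Stability.** Perturb coordinates $2,\dots,M$ of the $t$-th feature vector by complex numbers of modulus at most $\delta_t=\Gamma^{-(T-t+L+1)}/M$. The relative errors $r_{t,l}$ of the states satisfy

$$r_{t,l}\le\tfrac\Gamma3\big(r_{t-1,l}+r_{t,l-1}+r_{t-1,l}\,r_{t,l-1}\big).$$

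By induction, $r_{t,l}\le\Gamma^{-(T-t+L-l+1)}$. So on this polydisc the output stays within $|c_0|/2$ of $c_0$.

**Monomials.** For a monomial of $y_T$, let $m_t$ be its total degree in $f_2(x^t),\dots,f_M(x^t)$. By Cauchy's estimate, its coefficient has modulus at most $2|c_0|\prod_t\delta_t^{-m_t}$.

Its factor at time $t$ is $e^{\langle v,x^t\rangle}$, where $\|v\|\le d_t\|\mu_1\|-cm_t$. The $L^2$ norm of this factor is $e^{\|v\|^2}\le e^{d_t^2\|\mu_1\|^2-cd_tm_t}$. Put

$$Q=|c_0|\prod_te^{d_t^2\|\mu_1\|^2},\qquad z_t=Me^{-cd_t}/\delta_t.$$

At most $\prod_tM^{m_t}$ monomials share a given sequence $(m_t)$. Their terms have total norm at most $2Q\prod_tz_t^{m_t}$.

Since $L\ge3$, we have $d_t\ge(T-t+1)^2/2$. Thus $z_t\le\frac12$ except at the last $O(\log T)$ steps. At those steps, $\sum_{m\le d_t}z_t^m\le\exp((\log T)^C)$. For $t\le n$, we have $z_t\le\exp(-cT^{L-1})$. So the terms with $m_t>0$ for some $t\le n$ have total norm at most $Q\exp(-cT^{L-1}+O(T))$. The remaining terms sum to a separable function.

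**The norm of $y_T$.** It remains to show that $\|y_T\|\ge Qe^{-O(T)}$. Restrict each $x^t$ to the unit ball around $\lambda_t\mu_1$, where

$$\lambda_t=\max\{2d_t,\;C'(T-t+1)\log T\}.$$

For large $C'$, we have $f_j(x^t)/f_1(x^t)\le\delta_t$ on this ball for all $j\ge2$, because $\langle\mu_j,\mu_1\rangle<\|\mu_1\|^2$. By homogeneity and stability, $|y_T|\ge\frac12|c_0|\prod_tf_1(x^t)^{d_t}$ on the product of the balls.

Weighting the Gaussian measure by $f_1^{2d_t}$ and normalizing gives $\mathcal N(2d_t\mu_1,I)$. Under this law, the $t$-th ball has probability at least $c\exp(-C(\lambda_t-2d_t)^2)$. Now $\lambda_t=2d_t$ except at the last $O(\log T)$ steps, where $\lambda_t-2d_t=O(\log^2T)$. The product of these probabilities is therefore $e^{-O(T)}$, as required. ∎

## Appendix C. Deferred Proof of Theorem 3

Both arguments are variants of the isolation lemma [17].

**Item 1.** Fix a letter $a$, and condition on the other gains. By (2), for each word with nonzero output, $\log|y_T(w)|$ is affine in $\gamma_a$ with slope $\sum_td_t\mathbf 1[w_t=a]$. Group these words by the binary string recording where $a$ occurs in their Start. There are at most $2^n$ groups, which we order lexicographically.

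Suppose two such strings first differ at position $s\le n$. Every slope in the higher group exceeds every slope in the lower one by at least

$$d_s-\sum_{t>s}d_t=d_s\Big(1-\frac{T-s}{L}\Big)\ge\frac{s\,d_s}{T}\ge\frac d2 .$$

The last step holds because $d_s\ge2d_{s+1}$ when $L\ge T$, so that $sd_s\ge nd_n$.

Split the ordered groups into a lower part and an upper part. The maximum of $\log|y_T|$ over the upper part, minus the maximum over the lower part, increases in $\gamma_a$ at rate at least $d/2$. It therefore lies in $[-\tau,\tau]$ with probability at most $4\kappa\tau/d$. Take a union bound over all splits and all letters.

Outside the resulting event, let $w^*$ maximize $|y_T|$. Any word with a different Start is separated from $w^*$ by one of the splits. Its output has modulus at most $e^{-\tau}|y_T(w^*)|$. Deleting these words, of which there are at most $M^{2n}$, leaves a separable function at relative distance at most $M^ne^{-\tau}$.

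**Item 2.** Draw $w$ with probability proportional to $y_T(w)^2$, and let $p_{t,a}$ be the probability that $w_t=a$. Condition on all gains except $\gamma_{t,a}$. Either $p_{t,a}\in\{0,1\}$, or its log-odds equal $2d_t\gamma_{t,a}$ plus a constant. For $t\le n$, the log-odds lie in $[-2\tau,2\tau]$ with probability at most $2\kappa\tau/d$.

Suppose this happens for none of the $nM$ pairs $(t,a)$. Then at each Start position, all letters but at most one have probability at most $e^{-2\tau}$. A single Start word therefore carries all but a fraction $nMe^{-2\tau}$ of $\|y_T\|^2$. The restriction of $y_T$ to this Start word is the required separable function. ∎
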